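# Composition of Hypergraphs and Optimal Relaxations of the Clique-Free Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how well the triangle-free subgraph polytope, and its analogue for any fixed clique in graphs or uniform hypergraphs, can be approximated. We introduce a composition technique that realizes a large class of independence systems, approximately and with polynomial size, by clique-free subgraphs. It follows that the relaxation given by the trivial and clique inequalities is optimal in the worst case, at every value of the objective function. Its integrality gap is attained, up to any fixed $\varepsilon>0$, by a polynomial rounding algorithm. For large $N$, no extended formulation of size $2^{N^\delta}$ on $N$ nodes improves this gap by $\varepsilon$, where $\delta>0$ does not depend on $N$. This needs no complexity assumption. Under the Unique Games Conjecture, no polynomial algorithm improves it either. In particular, the triangle inequalities approximate the triangle-free subgraph polytope within a factor $3/2$, while every smaller fixed factor requires $2^{N^{\Omega(1)}}$ inequalities.

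**Keywords:** composition, independence system, triangle-free subgraph, polytope, extended formulation, integrality gap

## 1. Introduction

An *$r$-graph* is a hypergraph whose edges have $r$ nodes. Throughout, $r\ge2$ and $F$ is a fixed $r$-graph with $b\ge2$ edges that *covers pairs*: any two of its nodes lie in a common edge. Every complete $r$-graph on more than $r$ nodes qualifies, the first example being the triangle. A *copy* of $F$ in an $r$-graph $G$ is the edge set of a subgraph isomorphic to $F$.

Let $P_F(G)$ be the convex hull of the incidence vectors of the edge sets that contain no copy of $F$. Its points satisfy

$$0\le x(e)\le 1\qquad\text{for all } e\in E(G),\tag{1}$$

$$x(K)\le b-1\qquad\text{for all copies } K \text{ of } F.\tag{2}$$

For the triangle, this is the triangle-free subgraph polytope $P_\Delta(G)$. Optimizing over it is NP-hard (Yannakakis, 1981). Conforti et al. (1986) found several classes of facets beyond (1)–(2), and Euler and Mahjoub (1991) described $P_\Delta(G)$ for the graphs with no $K_5\setminus e$ minor. Bendali et al. (2002) obtained further facets and complete descriptions from certain 3-sums, and proposed to study such compositions for independence systems. Behind this work lies a general question: how much can a tractable system of inequalities gain over (1)–(2)?

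For triangles, Krivelevich (1995) showed that (1)–(2) gives a 2-approximation for deleting the fewest edges. Kortsarz et al. (2010) showed that improving this factor is as hard as improving it for vertex cover, and obtained the ratio $2/3$ for the maximization problem. When arbitrary hypergraphs of constraints are allowed, Kumar et al. (2011) proved that the natural relaxation of a monotone covering or packing problem is optimal under the Unique Games Conjecture of Khot (2002). Bazzi et al. (2019) proved an unconditional counterpart for linear formulations of vertex cover.

These general methods do not apply directly to $P_F(G)$. Here the variables must be the edges of a hypergraph, and every copy of $F$ that they form is a constraint. Guruswami and Sandeep (2020) point out this obstacle, and ask whether stronger relaxations help. We overcome it by a composition technique. Unlike the 3-sums above, it glues many pieces at once and controls the polytope only approximately.

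All weight functions will be nonnegative with total weight one. Let $\operatorname{opt}(G,w)$ and $\operatorname{lp}(G,w)$ be the maxima of $wx$ over $P_F(G)$ and over (1)–(2). We omit $w$ when it is uniform. The *gap curve* of the relaxation is

$$\sigma(c)=\inf\{\operatorname{opt}(G,w):\operatorname{lp}(G,w)\ge c\},\qquad 0\le c\le1 .$$

For every $F$ as above, every $c$ and every $\varepsilon>0$, we prove the following.

- A polynomial algorithm finds an $F$-free set of weight at least $\sigma(\operatorname{lp}(G,w))-\varepsilon$ (Theorem 4.2).
- There is $\delta>0$ such that, for large $N$, every relaxation on $N$ nodes with an extended formulation of size at most $2^{N^\delta}$ has value at least $c-\varepsilon$ on some instance of optimum at most $\sigma(c)+\varepsilon$ (Theorem 4.5).
- Under the Unique Games Conjecture, it is NP-hard to distinguish $\operatorname{opt}(G)\ge c-\varepsilon$ from $\operatorname{opt}(G)\le\sigma(c)+\varepsilon$, whenever these cases are disjoint (Theorem 4.6).

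A proof of the conjecture has been announced (OpenAI, 2026). We keep it as a hypothesis, and only the third statement uses it.

Section 2 studies the hypergraph along which the pieces are glued. Section 3 gives the composition, and Section 4 derives the three statements. Section 5 treats the triangle explicitly, and Section 6 contains final remarks.

We end this section with some notation. We write $[n]=\{1,\dots,n\}$ and $\mathbb F$ for the field with a prime number $q$ of elements. A term $o(1)$ tends to zero as $q\to\infty$, uniformly in all data other than the fixed parameters. Expectations are uniform unless stated otherwise. The *extension complexity* $\operatorname{xc}(Q)$ is the least number of inequalities in a linear system whose solution set projects onto $Q$.

## 2. Structural properties

Let $X=\prod_{j\in J}X_j$ be a product of finite sets, with $J\ne\emptyset$. A *cylinder* is a set $\bigcap_jA_j$, where membership in $A_j$ does not depend on the $j$th coordinate. A *box* is a pair $(x^0,x^1)\in X^2$. Its *corners* are the points $x^\iota=(x_j^{\iota_j})_{j\in J}$, $\iota\in\{0,1\}^J$. For $f:X\to\mathbb R$, put

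$$\|f\|_{\rm cut}=\max_{A\text{ cylinder}}|\mathbb E f1_A|,\qquad \|f\|_\square^{2^{|J|}}=\mathbb E_{x^0,x^1}\prod_\iota f(x^\iota).$$

If $a_j:X\to[-1,1]$ does not depend on the $j$th coordinate, then

$$\Big|\mathbb E f\prod_ja_j\Big|\le\|f\|_\square,\tag{3}$$

$$\Big|\mathbb E f\prod_ja_j\Big|\le2^{|J|}\|f\|_{\rm cut}.\tag{4}$$

Inequality (3) is the usual iterated Cauchy–Schwarz inequality. For (4), write the positive and negative parts of each $a_j$ as averages of indicator functions. Fixing $x^1$ and applying (4) also gives

$$\|f\|_\square^{2^{|J|}}\le2^{|J|}\|f\|_{\rm cut}\qquad\text{if }|f|\le1.\tag{5}$$

We shall use the weak regularity lemma of Frieze and Kannan (1999) in the following form.

**Lemma 2.1.** *For every $\delta>0$ there is $L=L(\delta,|J|)$ with the following property. For any probability measure $\mu$ on $X$ and any $f:X\to[0,1]$, there is $g:X\to[0,1]$ such that*

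*(i) $g$ is a linear combination of $L$ indicators of cylinders, with coefficients in $[0,1]$;*

*(ii) $\mathbb E_\mu g=\mathbb E_\mu f$, and $|\mathbb E_\mu(f-g)1_A|\le\delta$ for every cylinder $A$.*

**Proof:** Maintain a partition of $X$ into cylinders, initially $\{X\}$. Let $g$ be the conditional expectation of $f$ on its cells, and zero on null cells. If a cylinder $\bigcap A_j$ violates (ii), split every cell according to membership in the sets $A_j$. The new cells are cylinders, and $\mathbb E_\mu g^2$ increases by more than $\delta^2$. So the process stops within $\delta^{-2}$ steps. ∎

Fix integers $s\ge1$ and $d\ge4^{r+1}s$. For $i\in[r]$, let $\Omega_i$ be the set of pairs $(\xi,P)$, where $\xi\in\mathbb F^d\setminus\{0\}$ and $P:(\mathbb F^d)^{[r]\setminus\{i\}}\to\mathbb F^s$ is multilinear. The *host* is $\Omega=\prod_i\Omega_i$, together with the map

$$\theta\big((\xi_1,P_1),\dots,(\xi_r,P_r)\big)=\sum_{i=1}^rP_i\big((\xi_j)_{j\ne i}\big).$$

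This is a multilinear version of the valuation construction of Hubička et al. (2022). For $\kappa\in\mathbb F^s$, let $\nu_\kappa=q^s1_{\{\theta=\kappa\}}$. Since $\theta$ is uniformly distributed, $\mathbb E\nu_\kappa=1$.

A box $(\omega^0,\omega^1)$ of $\Omega$ is *regular* if $\xi_i^0$ and $\xi_i^1$ are linearly independent for every $i$. Given $\omega^0$, a random box is irregular with probability at most $rq^{1-d}$.

**Lemma 2.2.**

*(i) Given the vectors $\xi_i^0,\xi_i^1$ of a regular box, the $2^r$ values $\theta(\omega^\iota)$ are independent and uniform. If $\omega^0$ is given as well, the other $2^r-1$ values are still independent and uniform.*

*(ii) $q^{2^{r+1}s}\,\|\nu_\kappa-1\|_\square=o(1)$.*

**Proof:** By linear independence, each random map $P_i^0$ or $P_i^1$ takes independent uniform values at its $2^{r-1}$ arguments in the box. Each such value occurs in exactly one corner, and every corner other than $\omega^0$ involves some $P_i^1$. This proves (i).

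Consequently the regular boxes contribute zero to $\|\nu_\kappa-1\|_\square^{2^r}$. The others contribute at most $rq^{1-d+2^rs}$. Thus $\|\nu_\kappa-1\|_\square\le rq^{s+1-d/2^r}$, and (ii) follows from $d/2^r\ge2^{r+2}s$. ∎

The next lemma replaces (5) for the unbounded functions that we shall meet. Its proof is the densification argument of Conlon et al. (2015).

**Lemma 2.3.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for large $q$, every $M:\Omega\to\mathbb R$ with $|M|\le\nu_\kappa$ and $\|M\|_{\rm cut}\le\delta$ satisfies $\|M\|_\square\le\varepsilon$.*

**Proof:** Consider $Y=\mathbb E\prod_\iota M_\iota(\omega^\iota)$, where each $|M_\iota|$ is bounded either by $\nu_\kappa$ or by $1$. Choose $\iota$ with $|M_\iota|\le\nu_\kappa$, and put

$$M^*(\omega)=\mathbb E\Big[\prod_{\iota'\ne\iota}M_{\iota'}(\omega^{\iota'})\ \Big|\ \omega^\iota=\omega\Big].$$

By Lemma 2.2(i) and the symmetry between corners, $|M^*|\le1+rq^{1-d+2^rs}\le2$ for large $q$. By the Cauchy–Schwarz inequality,

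$$Y^2=(\mathbb EM_\iota M^*)^2\le\mathbb E\,\nu_\kappa (M^*)^2 .$$

Now $(M^*)^2$ is an average of products of fewer than $2^{r+1}$ functions, each bounded by $q^s$ and independent of some coordinate of $\omega$. Hence (3) and Lemma 2.2(ii) give $\mathbb E(\nu_\kappa-1)(M^*)^2=o(1)$. Therefore

$$Y^2\le\mathbb E(M^*)^2+o(1)=2Y'+o(1),$$

where $Y'$ is obtained from $Y$ by replacing $M_\iota$ with $M^*/2$, a function bounded by $1$.

Start with all $M_\iota=M$, and make this replacement once at each $\iota\ne0$. By (4), the final expression is at most $2^r\delta$ in absolute value. As there are only $2^r-1$ steps, the lemma follows. ∎

We now embed an arbitrary polynomial map in the host. Let $X_i=\mathbb F^{n_i}$, and let $p:\prod_iX_i\to\mathbb F^s$ have degree at most $k$, where $k\ge1$. Let $a_i(x)\in\mathbb F^d$ list the monomials of degree at most $k$ in $x\in X_i$, beginning with $(1,x)$ and padded with zeros. Here $d$ is taken large enough in terms of $s$, $k$ and the $n_i$. Then

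$$p(x_1,\dots,x_r)=B\big(a_1(x_1),\dots,a_r(x_r)\big)$$

for some multilinear $B:(\mathbb F^d)^r\to\mathbb F^s$.

Let $\Gamma$ be the set of tuples $\gamma=(U_1,\dots,U_r,B_1,\dots,B_r)$, where $U_i\in GL_d(\mathbb F)$, the maps $B_i:(\mathbb F^d)^r\to\mathbb F^s$ are multilinear, and

$$\sum_iB_i(U_1\,\cdot\,,\dots,U_r\,\cdot\,)=B.\tag{6}$$

For $x\in X_i$, define $\varphi_\gamma(x)=(\xi,P)\in\Omega_i$, where $\xi=U_ia_i(x)$ and $P$ is $B_i$ with its $i$th argument set to $\xi$. We apply $\varphi_\gamma$ to tuples coordinatewise. It is injective, and (6) gives

$$\theta(\varphi_\gamma(x))=p(x)\qquad\text{for all }x\in\textstyle\prod_iX_i.\tag{7}$$

Call a box $(x^0,x^1)$ *nondegenerate* if $x_i^0\ne x_i^1$ for all $i$.

**Lemma 2.4.** *Let $\gamma$ be uniform in $\Gamma$.*

*(i) For every $x$, the point $\varphi_\gamma(x)$ is uniform on $\{\theta=p(x)\}$.*

*(ii) If $p=\kappa$ at all corners of a nondegenerate box, then for every $f:\Omega\to[-1,1]$,*
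$$\mathbb E_\gamma\prod_\iota f(\varphi_\gamma(x^\iota))=\|\nu_\kappa f\|_\square^{2^r}+o(1).$$

*(iii) If $\emptyset\ne J\subsetneq[r]$, then for every nondegenerate box of $\prod_{j\in J}X_j$ and every $f:\prod_{j\in J}\Omega_j\to[-1,1]$,*
$$\mathbb E_\gamma\prod_\iota f(\varphi_\gamma(x^\iota))=\|f\|_\square^{2^{|J|}}+o(1).$$

**Proof:** The matrices $U_i$ are independent and uniform. In a nondegenerate box, $a_i(x_i^0)$ and $a_i(x_i^1)$ are linearly independent. So their images $(\xi_i^0,\xi_i^1)$ form a uniform linearly independent pair. Given the $U_i$, any $r-1$ of the $B_i$ are independent and uniform, and so are their restrictions $P_i^0,P_i^1$. This proves (iii).

For (ii), fix the $U_i$. The map $(B_i)_i\mapsto(P_i^0,P_i^1)_i$ is affine. It sends the solutions of (6) into the solutions of the $2^r$ equations $\theta(\omega^\iota)=\kappa$. We claim that it is onto.

For each $i$, extend $\xi_i^0,\xi_i^1$ to a basis. At an $r$-tuple of basis vectors, the maps $P_i^0,P_i^1$ prescribe the value of $B_i$ exactly when the $i$th vector is $\xi_i^0$ or $\xi_i^1$. If all $r$ values are prescribed, the corner equation says that they have the sum required by (6). Otherwise a free value can be chosen to give that sum. This proves the claim.

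By Lemma 2.2(i), the number of solutions of the corner equations does not depend on the vectors. Hence the image of the box is uniform among the regular boxes with $\theta=\kappa$ at all corners. Irregular boxes contribute at most $rq^{1-d+2^rs}=o(1)$ to $\|\nu_\kappa f\|_\square^{2^r}$, and (ii) follows. The same argument with one vector for each $i$ gives (i). ∎

## 3. Composition of hypergraphs

Let $H$ be an $r$-graph with node set $W$ and edges $e_1,\dots,e_m$. A *system over $H$* is an independence system whose elements, called *items*, are each assigned an edge of $H$, in such a way that every circuit is mapped bijectively onto a copy of $F$. We define opt and lp for a weighted system as for an $r$-graph, with circuits in place of copies of $F$.

A system is *algebraic of complexity at most $\Lambda$* if its items are the pairs $(e,\lambda)\in E(H)\times\mathbb F^\ell$, with $1\le\ell\le\Lambda$, and the following holds. For each copy $K$ of $F$ in $H$, the circuits over $K$, viewed as points of $(\mathbb F^\ell)^K$, form the zero set of at most $\Lambda$ given polynomials of degree at most $\Lambda$.

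A union of two zero sets is defined by the pairwise products of their polynomials. So a bounded number of unions preserves bounded complexity.

### 3.1. Sums along the host

Our construction follows the pattern of the partite construction of Nešetřil and Rödl (1981). The use of polynomial maps will keep its size polynomial.

A *picture* $\Pi$ consists of disjoint node classes $X_v\cong\mathbb F^{n_v}$, $v\in W$, and polynomial maps

$$p_e:\prod_{v\in e}X_v\to\mathbb F^\ell\times\mathbb F^{s_e-\ell},\qquad e\in E(H).$$

A tuple $x$ is an *edge over $e$ with label $(e,\lambda)$* if $p_e(x)=(\lambda,0)$. The *complexity* of $\Pi$ is the maximum of the numbers $n_v$, $s_e$ and the degrees of the $p_e$. Given an algebraic system, $\Pi$ is *proper* if the labels of every copy of $F$ in $\Pi$ form a circuit. Since $F$ covers pairs, the nodes of such a copy lie in distinct classes.

**Definition 3.1.** Let $e\in E(H)$, and apply Section 2 to $p=p_e$. The *sum of $\Pi$ along $e$* is the following labelled $r$-graph $\Pi'$.

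- For $v\in e$, the class $X'_v$ is the space of all pairs $(\xi,P)$, now including $\xi=0$. The edges over $e$ are given by $p'_e=\theta$.
- For $v\notin e$, let $X'_v=\bar\Gamma\times X_v$, where $\bar\Gamma\supseteq\Gamma$ is the coordinate space of the entries of the $U_i$, the $U_i^{-1}$ and the $B_i$. Put $\varphi_\gamma(x)=(\gamma,x)$ for $x\in X_v$.
- The edges over $e'\ne e$ are the images of the edges of $\Pi$ over $e'$ under the maps $\varphi_\gamma$, $\gamma\in\Gamma$. They keep their labels.

**Lemma 3.1.** *$\Pi'$ is a picture whose complexity is bounded in terms of that of $\Pi$. Each $\varphi_\gamma$ embeds $\Pi$ in $\Pi'$ as an induced subgraph and preserves labels. If $\Pi$ is proper, so is $\Pi'$.*

**Proof:** The set $\Gamma$ is defined in $\bar\Gamma$ by a bounded number of equations of bounded degree. Let $x'$ be a tuple over $e'\ne e$. Read $\gamma$ from its coordinate at a fixed node of $e'\setminus e$. For $v\in e'\setminus e$, let $x_v$ be the second component of $x'_v$. For $v\in e'\cap e$, let $x_v$ consist of coordinates $2,\dots,n_v+1$ of $U_v^{-1}\xi_v$.

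Let $p'_{e'}(x')$ list $p_{e'}(x)$, the polynomials defining $\Gamma$, and the differences $x'_v-\varphi_\gamma(x_v)$ for $v\in e'$. This polynomial map has bounded complexity and defines exactly the required edges and labels. Together with (7), it also shows that $\varphi_\gamma$ is induced and preserves labels.

A copy of $F$ in $\Pi'$ meets more than $r$ classes, so it has a node $(\gamma,x)$ in a class outside $e$. All edges at that node lie in $\varphi_\gamma(\Pi)$. As $F$ covers pairs, all nodes of the copy lie in $\varphi_\gamma(\Pi)$. The copy is thus the image of a copy in $\Pi$ with the same labels. ∎

### 3.2. Sums and the polytope $P_F(G)$

We now come to the composition theorem.

**Theorem 3.2.** *Fix $F$, $H$ and $\Lambda$. There is a function $\eta(q)\to0$ with the following property. Given an algebraic system over $H$ of complexity at most $\Lambda$, with item set $I$, one can construct in time $q^{O(1)}$ an $r$-graph $G$ and a map $h:E(G)\to I$ such that*

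*(i) all fibres $h^{-1}(i)$ have the same positive size;*

*(ii) $h$ maps every copy of $F$ onto a circuit;*

*(iii) for every $F$-free set $T\subseteq E(G)$, there is a random set $S\subseteq I$ with*

$$\Big|\Pr(i\in S)-\frac{|T\cap h^{-1}(i)|}{|h^{-1}(i)|}\Big|\le\eta(q),\qquad \Pr(C\subseteq S)\le\eta(q)$$

*for every item $i$ and every circuit $C$.*

By (ii), the preimage of an independent set is $F$-free. Statement (iii) is an approximate converse.

**Proof:** Encode a circuit $C$ over $K$ by a point $\tau(C)\in\mathbb F^{m+\ell m}$, consisting of the incidence vector of $K$ and the vectors $\lambda$ of the items of $C$, padded with zeros. Let $\Pi_0$ have classes $X_v=\mathbb F^{m+\ell m}\times\mathbb F$. A tuple over $e$ is an edge if all its nodes have the same first component $\tau(C)$, where $C$ is a circuit with an item over $e$. That item is its label.

This is a picture of bounded complexity. It is proper, since all nodes of a copy of $F$ share one first component $\tau(C)$, and its $b$ labels are distinct items of $C$.

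For $t=1,\dots,m$, let $\Pi_t$ be the sum of $\Pi_{t-1}$ along $e_t$, with host $\Omega^t$ and parameter set $\Gamma_t$. By Lemma 3.1, $\Pi_m$ is proper and has $q^{O(1)}$ nodes. For $\gamma=(\gamma_1,\dots,\gamma_m)\in\prod_t\Gamma_t$, write $\gamma_{>t}=(\gamma_{t+1},\dots,\gamma_m)$ and

$$\Phi_t=\varphi_{\gamma_m}\circ\dots\circ\varphi_{\gamma_{t+1}}:\Pi_t\to\Pi_m .$$

Let $G'$ be the subgraph of $\Pi_m$ whose edges with label $(e_t,\lambda)$ are the tuples $\Phi_t(\omega)$, for all $\gamma_{>t}$ and all $\omega\in\Omega^t$ with $\theta(\omega)=(\lambda,0)$. Such an edge determines $(\omega,\gamma_{>t})$, because at each later step one of its nodes records the parameter of that step. So the number $N_t$ of these edges does not depend on $\lambda$.

With $h$ the labelling, $G'$ satisfies (ii). We first prove (iii) for $G'$, and then make the fibres equal.

Let $\gamma$ be uniformly random. For a tuple $z$ of nodes of $\Pi_0$, let $z^t$ be its image in $\Pi_t$. For $\tau\in\mathbb F^{m+\ell m}$, put

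$$Z^\tau=\prod_{v\in W}(\{\tau\}\times\mathbb F).$$

Let $J\subseteq e_t$. A function $g(\gamma,z_J)$ has *level $t$* if it equals $\hat g(\gamma_{>t},z_J^t)$, where $\hat g(\gamma_{>t},\cdot)$ maps $\prod_{v\in J}\Omega_v^t$ to $[0,1]$. If $J\subseteq e_t\cap e_{t'}$ and $t<t'$, a function of level $t'$ also has level $t$. Hence a product of two such functions on the same set $J$ has the smaller of their levels.

**Claim 1.** *Let $\mathcal J$ be a family of proper subsets of edges of $H$, closed under taking subsets. For each $J\in\mathcal J$, let $g_J$ be a function of some level. Put $A_\tau(\gamma)=\mathbb E_{z\in Z^\tau}\prod_Jg_J(\gamma,z_J)$. Then $\mathbb E_\gamma|A_\tau-A_{\tau'}|=o(1)$ for all $\tau,\tau'$.*

**Proof:** We use induction on $|\mathcal J|$. If $\mathcal J\subseteq\{\emptyset\}$, then $A_\tau=A_{\tau'}$. Otherwise let $J$ be maximal in $\mathcal J$, let $j=|J|$, and let $t$ be the level of $g_J$. Fix $\delta>0$. For each $\gamma_{>t}$, apply Lemma 2.1 to $\hat g_J$ with the uniform measure. By (5), we obtain $\hat g'$ with $\|\hat g_J-\hat g'\|_\square^{2^j}\le2^j\delta$.

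A random box of $Z^\tau_J$ is nondegenerate with probability at least $1-j/q$, and then so is its image in $\Pi_{t-1}$. Condition on all parameters except $\gamma_t$ and apply Lemma 2.4(iii). For the box norm on $Z_J^\tau$, this gives

$$\mathbb E_\gamma\|g_J-g'\|_\square^{2^j}\le2^j\delta+o(1).$$

Every other member of $\mathcal J$ misses a node of $J$. By (3), replacing $g_J$ with $g'$ therefore changes $A_\tau$ by at most $(2^j\delta)^{1/2^j}+o(1)$ in mean absolute value. The same holds for $A_{\tau'}$.

The function $g'$ is a sum of $L$ products of functions of level $t$ on the sets $J\setminus\{v\}$, $v\in J$. In each product, absorb these factors into the $g_{J\setminus\{v\}}$, and apply the induction hypothesis to $\mathcal J\setminus\{J\}$. Since $L$ does not depend on $q$,

$$\mathbb E_\gamma|A_\tau-A_{\tau'}|\le2(2^j\delta)^{1/2^j}+o(1).$$

As $\delta$ is arbitrary, the claim follows. ∎

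Now let $T\subseteq E(G')$ be $F$-free, and fix $\varepsilon>0$. For an item $i=(e_t,\lambda)$, put $\kappa=(\lambda,0)$. Let $\hat T_i(\gamma_{>t},\omega)$ be $1$ if $\theta(\omega)=\kappa$ and $\Phi_t(\omega)\in T$, and $0$ otherwise. For each $\gamma_{>t}$, apply Lemma 2.1 to $\hat T_i$, with the measure of density $\nu_\kappa$ and the $\delta$ of Lemma 2.3. For large $q$, we obtain a combination $\hat g_i$ of a bounded number of cylinders with

$$\mathbb E\nu_\kappa\hat g_i=\mathbb E\nu_\kappa\hat T_i,\qquad\|\nu_\kappa(\hat T_i-\hat g_i)\|_\square\le\varepsilon.\tag{8}$$

Let $T_i$ and $g_i$ be the corresponding functions of level $t$. To define $S$, choose $\gamma$ and $z\in Z^0$ uniformly. Then include each item $i$ independently with probability $g_i(\gamma,z)$.

**Claim 2.** $\Pr(i\in S)=|T\cap h^{-1}(i)|/N_t+o(1)$.

**Proof:** Fix $z$ and all parameters except $\gamma_t$. By Lemma 2.4(i), the mean of $g_i$ is $\mathbb E\nu_{\kappa'}\hat g_i$ for some $\kappa'$. By (3) and Lemma 2.2(ii), both this mean and $\mathbb E\nu_\kappa\hat g_i$ equal $\mathbb E\hat g_i+o(1)$. Now use (8) and average over $\gamma_{>t}$. ∎

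**Claim 3.** $\Pr(C\subseteq S)\le b\varepsilon+o(1)$ *for every circuit $C$.*

**Proof:** Expanding each $g_i$ into cylinders and applying Claim 1 to each of the resulting products, we get

$$\Pr(C\subseteq S)=\mathbb E_\gamma\mathbb E_{z\in Z^0}\prod_{i\in C}g_i=\mathbb E_\gamma\mathbb E_{z\in Z^{\tau(C)}}\prod_{i\in C}g_i+o(1).$$

Let $i\in C$ lie over $e_t$. Every tuple of $Z_{e_t}^{\tau(C)}$ is an edge with label $i$, and so is its image in $\Pi_{t-1}$. By Lemma 2.4(ii) and (8), the box norm on $Z_{e_t}^{\tau(C)}$ satisfies

$$\mathbb E_\gamma\|T_i-g_i\|_\square^{2^r}\le\varepsilon^{2^r}+o(1).$$

Every other edge of $H$ misses a node of $e_t$. So, by (3), we may replace the $g_i$ with the $T_i$ one at a time, at a total cost of $b\varepsilon+o(1)$. But $\prod_{i\in C}T_i$ vanishes on $Z^{\tau(C)}$, since the $b$ edges that it tests form a copy of $F$. ∎

Since $\varepsilon$ is arbitrary, $G'$ satisfies (iii).

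Finally, let $R=\prod_t\mathbb Z/N_t\mathbb Z$. The nodes of $G$ are the pairs $(x,\rho)$ with $x\in V(G')$ and $\rho\in R$. A tuple $((x_v,\rho_v))_{v\in e_t}$ is an edge if $(x_v)$ is an edge of $G'$ and the $t$th coordinates of the $\rho_v$ sum to zero. It keeps the label of $(x_v)$. Every fibre now has $|R|^r$ edges, and (ii) is preserved.

Choose $(\rho_v)_{v\in W}$ uniformly subject to these $m$ equations. The map $x\mapsto(x,\rho_v)$, for $x$ in class $v$, embeds $G'$ in $G$. Since no edge of $H$ contains another, it sends each edge of $G'$ to a uniform edge above it. Pulling back an $F$-free set by this random embedding and applying (iii) for $G'$ gives (iii) for $G$. All the sets involved have size $q^{O(1)}$ and can be enumerated in that time. ∎

**Corollary 3.3.** *For every finite weighted system $\mathcal T$ over an $r$-graph and every $\varepsilon>0$, there is an $r$-graph $G$ with uniform weights such that*

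$$\operatorname{lp}(G)\ge\operatorname{lp}(\mathcal T)-\varepsilon,\qquad\operatorname{opt}(G)\le\operatorname{opt}(\mathcal T)+\varepsilon.$$

**Proof:** Perturb the weights to positive rationals. Replace each item by a number of copies proportional to its weight, and each circuit by all choices of copies of its items. This preserves opt and does not decrease lp, so we may assume that the weights are uniform.

Encode the items by distinct elements of $\mathbb F$. As $\mathcal T$ is fixed, its circuits define an algebraic system of complexity independent of $q$. Apply Theorem 3.2 and keep only the edges above the items of $\mathcal T$. By (i) and (ii), a fractional solution of $\mathcal T$ lifts to one of the same value. If $\mathcal T$ has $k$ circuits, then (iii) gives $\operatorname{opt}(G)\le\operatorname{opt}(\mathcal T)+(k+1)\eta(q)$. Take $q$ large. ∎

## 4. Optimality of the relaxation

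### 4.1. Rounding

**Lemma 4.1.** *The function $\sigma$ is nondecreasing, convex and $b$-Lipschitz, and $\sigma(1)=1$. Every finite weighted system $\mathcal T$ over an $r$-graph satisfies $\operatorname{opt}(\mathcal T)\ge\sigma(\operatorname{lp}(\mathcal T))$.*

**Proof:** Monotonicity is clear, and convexity follows by taking disjoint unions. If $x$ satisfies (1)–(2), the edges with $x(e)>1-1/b$ form an $F$-free set. Hence $1\ge\sigma(c)\ge1-b(1-c)$. With convexity, this bounds all slopes by $b$. The last statement follows from Corollary 3.3 and continuity. ∎

**Theorem 4.2.** *For every fixed $\varepsilon>0$, a deterministic polynomial algorithm finds, in an $r$-graph $G$ with rational weights $w$, an $F$-free set of weight at least $\sigma(\operatorname{lp}(G,w))-\varepsilon$.*

**Proof:** As in Kumar et al. (2011), we merge variables with nearly equal values. Let $x$ be optimal for (1)–(2), and let $n\ge\max\{r,(b+r^2)/\varepsilon\}$ be a fixed integer. By the method of conditional expectations, colour the nodes with $n$ colours so that the edges with a repeated colour have weight at most $r^2/n$. Set these edges aside.

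Map each remaining edge $e$ to the item formed by its set of colours and the number $\lfloor nx(e)\rfloor/n$. Give each item the total weight of its edges, and take as circuits the images of the remaining copies of $F$. Since $F$ covers pairs, the nodes of such a copy have distinct colours. We thus have a system over the complete $r$-graph on $[n]$. Add one item, in no circuit, carrying the weight set aside, and call the result $\mathcal T$.

The rounded values, with value $1$ on the extra item, show that $\operatorname{lp}(\mathcal T)\ge\operatorname{lp}(G,w)-1/n$. As $\mathcal T$ has bounded size, an optimal independent set is found by enumeration. Its preimage among the remaining edges is $F$-free. By Lemma 4.1, it has weight at least $\sigma(\operatorname{lp}(G,w))-(b+r^2)/n$. ∎

### 4.2. An algebraic system for unique games

A *unique game* with label set $[R]$ consists of two sets $U,V$ and a probability distribution on constraints $(u,v,\pi)$, where $u\in U$, $v\in V$ and $\pi$ is a permutation of $[R]$. A labelling $\phi$ of $U\cup V$ satisfies the constraint if $\phi(v)=\pi(\phi(u))$. The *value* of the game is the largest probability of satisfaction.

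We adapt the reduction of Kumar et al. (2011). To make its circuits algebraic and independent of the game, we group constraints into stars, an idea related to that of Khot and Regev (2008).

Fix $c\in[0,1]$ and $\varepsilon>0$. By Corollary 3.3, there is an $r$-graph $H$, with $m$ edges and uniform weights, such that $\operatorname{lp}(H)\ge c-\varepsilon$ and $\operatorname{opt}(H)\le\sigma(c)+\varepsilon$. Choose a rational point $x$ that satisfies (1)–(2) strictly and has mean $\bar x\ge c-2\varepsilon$. Let $M$ be a common denominator of $x$, and put $A_e=[Mx(e)]\subsetneq[M]$.

Let $K$ be a copy of $F$ in $H$. The restriction of $x$ to $K$ is interior to the convex hull of $\{0,1\}^K\setminus\{\mathbf 1\}$. It is therefore a convex combination of all these vectors with positive coefficients. Draw a vector accordingly, and then draw each coordinate uniformly from $A_e$ or its complement, as the vector has entry $1$ or $0$.

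This gives a distribution $\mathcal D_K$ on $[M]^K$ with uniform marginals and support $[M]^K\setminus\prod_eA_e$. The support is connected under changes of one coordinate, since the coordinates can be changed to $M$ one at a time.

For $f:[M]^R\to[0,1]$ and $\rho>0$, let $f_\rho(y)$ be the mean of $f$ when each coordinate of $y$ is independently resampled with probability $\rho$. Let $\operatorname{Inf}_a(f)$ be the expected variance of $f_\rho$ in coordinate $a$. This quantity is convex in $f$ and at most $1$, and $\sum_a\operatorname{Inf}_a(f)\le1/\rho$. Since the supports are connected, the following result applies.

**Lemma 4.3** (Mossel, 2010, Theorem 1.14 with Lemmas 2.9 and 6.2). *There is $\rho>0$, independent of $R$, such that the following holds for each copy $K$. If the functions $f_e:[M]^R\to[0,1]$, $e\in K$, satisfy $\mathbb Ef_e\ge\varepsilon$ and $\operatorname{Inf}_a(f_e)\le\rho$ for all $e$ and $a$, then*

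$$\mathbb E_{(y^e)\sim\mathcal D_K^{R}}\prod_{e\in K}f_e(y^e)\ge\rho .$$

Let $D$ be an integer to be chosen. We define a system $\mathcal I_q$ over $H$. An item is a pair $(e,\lambda)$ with

$$\lambda=(\alpha;\ u_1,\pi_1,\dots,u_D,\pi_D;\ z)\in\mathbb F^{2D+2}.$$

Here $\alpha$ and the $u_j$ are arbitrary, $\pi_j$ encodes a permutation of $[R]$, and $z$ encodes a point of $[M]^R$. Items with invalid codes lie in no circuit.

Items $(e,\lambda^e)$, $e\in K$, form a circuit if there are indices $j_e\in[D]$ such that

- the elements $u^e_{j_e}$, $e\in K$, are all equal, and
- no $a\in[R]$ satisfies $z^e(\pi^e_{j_e}(a))\in A_e$ for all $e\in K$.

For fixed $R$ and $D$, the circuits over $K$ form a union of a bounded number of affine subspaces. So $\mathcal I_q$ has bounded complexity. Let $G_q$ and $h$ be given by Theorem 3.2. They do not depend on any game.

A game enters only through the weights. A random *star* is obtained by drawing $v$ from its marginal distribution, and then $D$ independent constraints $(u_j,v,\pi_j)$ conditioned on $v$. Suppose that $q$ is at least $|U|$ and the number of stars. Regard $U$ as a subset of $\mathbb F$, and give the stars distinct names $\alpha\in\mathbb F$.

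A star $\alpha$, an edge $e$ and a point $z$ then specify an item $[e,\alpha,z]$. Let $\mu$ be its distribution when $\alpha$ is a random star and $e,z$ are uniform. Let $w$ spread $\mu(i)$ evenly over $h^{-1}(i)$.

For $\phi:U\to[R]$, let $S_\phi$ consist of the items with valid codes for which all $u_j$ lie in $U$, all labels $\pi_j(\phi(u_j))$ have a common value $a'$, and $z(a')\in A_e$. This set is independent. Indeed, for a circuit inside it with common element $u$, the label $a=\phi(u)$ would violate the second condition. Hence $T_\phi=h^{-1}(S_\phi)$ is $F$-free. If $\phi$, extended to $V$, satisfies every constraint of the star $\alpha$, then

$$\Pr_{e,z}\big([e,\alpha,z]\in S_\phi\big)=\bar x.\tag{9}$$

**Lemma 4.4.** *There are $D$ and $\zeta>0$, independent of $R$, with the following property. If the game has value at most $\zeta$ and $q$ exceeds a constant depending on $R$, then $\operatorname{opt}(G_q,w)\le\sigma(c)+5\varepsilon$.*

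**Proof:** Let $T$ be $F$-free, and let $S$ be given by Theorem 3.2(iii). Then $w(T)\le\mathbb E\mu(S)+\eta(q)$.

For an outcome of $S$, let $f_{e,\alpha}(z)$ be the indicator of $[e,\alpha,z]\in S$. Draw a star $\alpha$ and a uniform $j\in[D]$, and put

$$f_{e,u}(y)=\mathbb E\big[f_{e,\alpha}(y\circ\pi_j^{-1})\ \big|\ u_j=u\big].$$

With $u$ distributed as $u_j$, we have $\mu(S)=\mathbb E_u\mathbb E_e\mathbb Ef_{e,u}$.

Call $u$ *influential* if $\operatorname{Inf}_a(f_{e,u})>\rho$ for some $e$ and $a$. Call it *dense* if $\mathbb E_{\mathcal D_K^R}\prod_{e\in K}f_{e,u}\ge\rho$ for some copy $K$. If $u$ is neither, then $\{e:\mathbb Ef_{e,u}\ge\varepsilon\}$ is $F$-free by Lemma 4.3. Therefore

$$\mu(S)\le\operatorname{opt}(H)+\varepsilon+\Pr_u(\text{dense})+\Pr_u(\text{influential}).\tag{10}$$

For fixed $u$ and $K$, the mean of $\prod_ef_{e,u}$ is the probability that $S$ contains a random circuit whose distribution does not depend on $S$. If $H$ has $k$ copies of $F$, Markov's inequality gives $\mathbb E_S\Pr_u(\text{dense})\le k\eta(q)/\rho$.

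Now fix $S$. For influential $u$, let $\phi(u)$ be a label $a$ as in the definition, and label the rest of $U$ arbitrarily. Let

$$L_\alpha=\{a':\operatorname{Inf}_{a'}(f_{e,\alpha})>\rho/2\text{ for some }e\},$$

so that $|L_\alpha|\le2m/\rho^2$. By convexity, conditioned on $u_j$ being a given influential element, we have $\pi_j(\phi(u_j))\in L_\alpha$ with probability at least $\rho/2$.

Let $p_\alpha(a')$ be the fraction of indices $j$ with $\pi_j(\phi(u_j))=a'$. Two distinct indices give the same label with probability at most $\zeta$. Otherwise, labelling each $v$ according to a random constraint at $v$ would achieve a value above $\zeta$. Hence $\mathbb E_\alpha\sum_{a'}p_\alpha(a')^2\le1/D+\zeta$. By the Cauchy–Schwarz inequality,

$$\frac\rho2\Pr_u(\text{influential})\le\mathbb E_\alpha\sum_{a'\in L_\alpha}p_\alpha(a')\le\sqrt{\frac{2m}{\rho^2}\Big(\frac1D+\zeta\Big)} .$$

Choose $D$ and $\zeta$ so that this yields $\Pr_u(\text{influential})\le\varepsilon$. Then take $q$ so large that $\eta(q)\le\varepsilon$ and $k\eta(q)/\rho\le\varepsilon$. By (10), $w(T)\le\operatorname{opt}(H)+4\varepsilon$. ∎

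### 4.3. Lower bounds

Kothari et al. (2017, Corollary 1.3) proved that, for every $\zeta'>0$, there is $\delta'>0$ such that linear relaxations of max-cut of size less than $2^{n^{\delta'}}$ have integrality gap at least $2-\zeta'$ for large $n$. Every graph has a cut with half of its edges. So, for $\zeta'\le1/2$, their result has the following consequence.

$(\ast)$ *Let $Q'\subseteq[0,1]^{E(K_n)}$ be a polytope that contains all incidence vectors of cuts, with $\operatorname{xc}(Q')<2^{n^{\delta'}}$. Then there is a graph $J$ on $[n]$ whose cuts contain at most $3/4$ of its edges, and a point of $Q'$ whose mean over the edges of $J$ is at least $1-\zeta'$.*

We transfer this bound by a local reduction, in the spirit of Bazzi et al. (2019) and Braun et al. (2018). Let $K_N^r$ denote the complete $r$-graph on $N$ nodes.

**Theorem 4.5.** *For every $c\in[0,1]$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds for large $N$. If $Q\supseteq P_F(K_N^r)$ is a polyhedron with $\operatorname{xc}(Q)\le2^{N^\delta}$, then there are a weight function $w$ and a point $y\in Q$ with*

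$$wy\ge c-\varepsilon,\qquad\operatorname{opt}(K_N^r,w)\le\sigma(c)+\varepsilon .$$

**Proof:** It suffices to obtain errors of at most $5\varepsilon$. Take $D$ and $\zeta$ from Lemma 4.4.

With a graph $J$ on $[n]$, associate a game with two labels in which $U$ and $V$ are copies of $[n]$. Draw a uniform oriented edge $(i,i')$ of $J$. With probability $1/2$, require that $i\in U$ and $i'\in V$ have different labels. Otherwise, require that $i\in U$ and $i\in V$ have the same label.

Suppose that the cuts of $J$ contain at most $3/4$ of its edges. If the labellings of $U$ and $V$ differ on a fraction $a$ of the nodes, weighted by degree, the probability of satisfaction is at most $\frac12(\frac34+a)+\frac12(1-a)=\frac78$. By the parallel repetition theorem (Raz, 1998), there is $k=k(\zeta)$ such that the $k$-fold product of this game has value at most $\zeta$. The product is a unique game with $U$ and $V$ copies of $[n]^k$ and $R=2^k$.

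Choose a prime $q$ between $(2n^2)^{kD}$ and twice this number. It is large enough for all graphs $J$ on $[n]$. The $r$-graph $G_q$ has at most $n^{C}$ nodes, for a constant $C$. Take $n=\lfloor N^{1/C}\rfloor$ and regard $G_q$ as a subgraph of $K_N^r$.

A map $\chi:[n]\to\{0,1\}$ labels $[n]^k$ coordinatewise, and so gives an $F$-free set $T_\chi\subseteq E(G_q)$. Whether a given edge lies in $T_\chi$ depends on at most $kD$ fixed coordinates of $\chi$.

Consider the following linear system, which does not depend on $J$. For each $X\subseteq[n]$ with $|X|\le k(D+1)$, it has a probability distribution on $\{0,1\}^X$, and these distributions agree on common coordinates. Write $p(\cdot)$ for the resulting probability of an event that depends on at most $k(D+1)$ coordinates. The system further requires that the vector

$$y(e)=p(e\in T_\chi),\qquad e\in E(K_N^r),$$

belong to $Q$. Let $Q'$ be its projection on the values $p(\chi(i)\ne\chi(i'))$.

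Each $\chi$ gives a solution, since $T_\chi$ is $F$-free. So $Q'$ contains all cuts, and $\operatorname{xc}(Q')\le\operatorname{xc}(Q)+n^{O(1)}$. Take $\zeta'\le\min\{1/2,\varepsilon/(kD)\}$ and $\delta<\delta'/C$. For large $N$, statement $(\ast)$ provides a graph $J$ and a solution $(p,y)$. Let $w$ be the weights associated with the repeated game of $J$, extended by zero. By Lemma 4.4, $\operatorname{opt}(K_N^r,w)\le\sigma(c)+5\varepsilon$.

A star involves at most $k(D+1)$ nodes of $J$ and consists of $kD$ constraints of the original game. Each of these fails with $p$-probability at most $\zeta'$, on average over the star. Apply the union bound within the distribution on the nodes of the star. By (9),

$$wy\ge\bar x(1-kD\zeta')\ge c-3\varepsilon.\qquad∎$$

Call a game *regular* if it is given by the uniform distribution on a list of constraints in which all $v\in V$ occur equally often. The Unique Games Conjecture states that, for every $\zeta>0$, there is $R$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$. It is equivalent to its restriction to regular games (Khot and Regev, 2008).

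**Theorem 4.6.** *Assume the Unique Games Conjecture. If $\varepsilon>0$ and $c-\varepsilon>\sigma(c)+\varepsilon$, it is NP-hard to distinguish unweighted $r$-graphs with $\operatorname{opt}(G)\ge c-\varepsilon$ from those with $\operatorname{opt}(G)\le\sigma(c)+\varepsilon$.*

**Proof:** Again it suffices to obtain errors of at most $5\varepsilon$. Take $D$ and $\zeta$ from Lemma 4.4, decreasing $\zeta$ so that $D\zeta\le\varepsilon$. Given a regular game, choose a suitable prime $q$ of polynomial size and construct $G_q$. All stars are equally likely, so $w$ is uniform on its support. Let $G$ be that support.

If the game has value at most $\zeta$, Lemma 4.4 applies. If a labelling $\phi$ has value at least $1-\zeta$, then (9) gives $w(T_\phi)\ge\bar x(1-D\zeta)\ge c-3\varepsilon$. ∎

## 5. The triangle-free subgraph polytope

For the triangle, the gap curve can be computed.

**Lemma 5.1.** *If $F=K_3$, then $\sigma(c)=\max\{1/2,\,2c-1\}$.*

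**Proof:** A maximum cut shows that $\sigma(c)\ge1/2$. Krivelevich (1995) proved that $1-\operatorname{opt}(G)\le2(1-\operatorname{lp}(G))$ for every graph, and Corollary 3.3 extends this to weighted graphs. So $\sigma(c)\ge2c-1$. By Lemma 4.1, it remains to show that $\sigma(3/4)\le1/2$.

For every $\lambda>0$, there is a regular triangle-free graph whose normalized adjacency matrix has all nontrivial eigenvalues in $[-\lambda,\lambda]$ (Alon, 1994). Take two copies of it, and join every node of one to every node of the other. Spread weight $1/4$ evenly on each copy and $1/2$ on the joining edges. The vector equal to $1$ inside the copies and to $1/2$ on the joining edges satisfies (1)–(2) and has value $3/4$.

Let $T$ be triangle-free. For a node $u$, let $a(u)$ be the fraction of its edges inside its own copy that are not in $T$. Let $B(u)$ be its set of $T$-neighbours in the other copy, and let $\beta(u)$ be the density of this set.

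Call a joining edge $uv$ *good* if at least a fraction $\beta(v)-\varepsilon$ of the neighbours of $u$ in its own copy lie in $B(v)$, and the same holds with $u$ and $v$ exchanged. By the eigenvalue bound and Chebyshev's inequality, all but a fraction $2\lambda^2/\varepsilon^2$ of the joining edges are good.

Let $T'$ be the set of good edges of $T$. If $uv\in T'$, no edge from $u$ to $B(v)$ lies in $T$. So $\beta(v)\le a(u)+\varepsilon$, and likewise $\beta(u)\le a(v)+\varepsilon$. Let $a_1,a_2$ be the means of $a$ on the two copies. Since $\mathbb E_v1_{T'}(uv)\le\beta(u)$ and $\mathbb E_u1_{T'}(uv)\le\beta(v)$,

$$\mathbb E_{u,v}1_{T'}(uv)\le\frac12\,\mathbb E_{u,v}1_{T'}(uv)\Big(\frac{\beta(v)}{\beta(u)}+\frac{\beta(u)}{\beta(v)}\Big)\le\frac{a_1+a_2}2+\varepsilon .$$

The edges of $T$ inside the copies weigh $(2-a_1-a_2)/4$. Hence $w(T)\le\frac12+\frac\varepsilon2+\lambda^2/\varepsilon^2$. Take $\lambda=\varepsilon^2$ and let $\varepsilon\to0$. ∎

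**Corollary 5.2.** *For every graph $G$, the polytope defined by the trivial and triangle inequalities is contained in $\frac32P_\Delta(G)$. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $N$, every polyhedron $Q$ with*

$$P_\Delta(K_N)\subseteq Q\subseteq\big(\tfrac32-\varepsilon\big)P_\Delta(K_N)$$

*satisfies $\operatorname{xc}(Q)>2^{N^\delta}$.*

**Proof:** By Lemma 5.1, $\sigma(c)\ge\frac23c$, with equality at $c=3/4$. Since $P_\Delta(G)$ is closed downwards in the nonnegative orthant, the inequality gives the first statement. The second follows from Theorem 4.5 with $c=3/4$ and a sufficiently small error. ∎

For example, the system of all valid inequalities supported on at most $k$ edges has an extended formulation of size at most $(2N^2)^k$. Thus the odd wheel inequalities, the mixed constraints of Bendali et al. (2002), and all other facets supported on at most $N^{\delta/2}$ edges do not together bring the factor down to $3/2-\varepsilon$.

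## 6. Final remarks

We have shown that the integrality gap of (1)–(2) is the limit of approximation for every $F$ that covers pairs. This holds unconditionally for linear formulations of size $2^{N^\delta}$, and under the Unique Games Conjecture for polynomial algorithms. The exponent $\delta$ obtained here is very small.

Since Theorems 4.5 and 4.6 hold at every $c$, they also apply to the problem of deleting the fewest edges, whose integrality gap is $\sup_{c<1}(1-\sigma(c))/(1-c)$. This gap is at least $b/2$. Indeed, Aharoni et al. (1996) constructed $b$-partite $b$-graphs whose ratio of cover number to fractional cover number tends to $b/2$. These are systems over $F$ itself, so Lemma 4.1 applies.

For $F=K_k^{k-1}$ we have $b=k$. Hence neither stronger relaxations of size $2^{N^\delta}$ nor, under the conjecture, other polynomial algorithms achieve the factor $k/2-\varepsilon$. This answers the question of Guruswami and Sandeep (2020), whose algorithm achieves $k/2+O(\sqrt{k\log k})$.

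The hypothesis that $F$ covers pairs is essential in Lemma 3.1. Without it, a copy of $F$ may pass through several pieces of a sum, and cycles of length five already call for another composition. It would also be interesting to compute $\sigma$ for larger cliques, and to prove Theorem 4.5 for semidefinite formulations.

## References

R. Aharoni, R. Holzman, and M. Krivelevich, "On a theorem of Lovász on covers in $r$-partite hypergraphs," *Combinatorica*, vol. 16, pp. 149–174, 1996.

N. Alon, "Explicit Ramsey graphs and orthonormal labelings," *Electron. J. Combin.*, vol. 1, R12, 1994.

A. Bazzi, S. Fiorini, S. Pokutta, and O. Svensson, "No small linear program approximates vertex cover within a factor $2-\varepsilon$," *Math. Oper. Res.*, vol. 44, pp. 147–172, 2019.

F. Bendali, A.R. Mahjoub, and J. Mailfert, "Composition of graphs and the triangle-free subgraph polytope," *J. Comb. Optim.*, vol. 6, pp. 359–381, 2002.

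G. Braun, S. Pokutta, and A. Roy, "Strong reductions for extended formulations," *Math. Program.*, vol. 172, pp. 591–620, 2018.

M. Conforti, D.G. Corneil, and A.R. Mahjoub, "$K_i$-covers I: Complexity and polytopes," *Discrete Math.*, vol. 58, pp. 121–142, 1986.

D. Conlon, J. Fox, and Y. Zhao, "A relative Szemerédi theorem," *Geom. Funct. Anal.*, vol. 25, pp. 733–762, 2015.

R. Euler and A.R. Mahjoub, "On a composition of independence systems by circuit identification," *J. Combin. Theory Ser. B*, vol. 53, pp. 235–259, 1991.

A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, pp. 175–220, 1999.

V. Guruswami and S. Sandeep, "Approximate hypergraph vertex cover and generalized Tuza's conjecture," arXiv:2008.07344, 2020.

J. Hubička, M. Konečný, and J. Nešetřil, "All those EPPA classes (strengthenings of the Herwig–Lascar theorem)," *Trans. Amer. Math. Soc.*, vol. 375, pp. 7601–7667, 2022.

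S. Khot, "On the power of unique 2-prover 1-round games," in *Proc. STOC*, pp. 767–775, 2002.

S. Khot and O. Regev, "Vertex cover might be hard to approximate to within $2-\varepsilon$," *J. Comput. System Sci.*, vol. 74, pp. 335–349, 2008.

G. Kortsarz, M. Langberg, and Z. Nutov, "Approximating maximum subgraphs without short cycles," *SIAM J. Discrete Math.*, vol. 24, pp. 255–269, 2010.

P.K. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," in *Proc. STOC*, 2017; arXiv:1610.02704.

M. Krivelevich, "On a conjecture of Tuza about packing and covering of triangles," *Discrete Math.*, vol. 142, pp. 281–286, 1995.

A. Kumar, R. Manokaran, M. Tulsiani, and N.K. Vishnoi, "On LP-based approximability for strict CSPs," in *Proc. SODA*, 2011.

E. Mossel, "Gaussian bounds for noise correlation of functions," *Geom. Funct. Anal.*, vol. 19, pp. 1713–1756, 2010.

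J. Nešetřil and V. Rödl, "Simple proof of the existence of restricted Ramsey graphs by means of a partite construction," *Combinatorica*, vol. 1, pp. 199–202, 1981.

OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, September 2026.

R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, pp. 763–803, 1998.

M. Yannakakis, "Edge-deletion problems," *SIAM J. Comput.*, vol. 10, pp. 297–309, 1981.
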